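# Self-Synchronizing Sensor Networks over Nonreciprocal Fading Channels: Only Gamma Gains Are Efficient on All Low-Resistance Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly coupled integrators can agree on a delay-independent weighted mean of their measurements, but the weights depend on the channels. We determine how much accuracy this costs when the two directions of each link fade independently and then stay fixed. Suppose the gains are i.i.d., nonconstant, and have an exponential moment and a negative moment. We prove that the decision is asymptotically as accurate as the centralized estimator on every sequence of networks with vanishing effective resistance *if and only if* the gains are Gamma distributed. For every other such law, including Rayleigh amplitudes, there are two-dimensional networks of arbitrarily small resistance in which $N$ sensors are worth only $O(\log^2N)$. Two positive results complete the picture. Rayleigh and Rice amplitudes are harmless on vertex-transitive networks of resistance $o(1/\log N)$. On a two-dimensional toroidal grid of fixed radio range, where the resistance diverges, Gamma gains of shape at least $1/2$ leave $N^{1-o(1)}$ effective sensors.

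## 1. Introduction and Motivations

A network without a fusion center is useful only if its decision is about as good as the one a fusion center would take. Scutari, Barbarossa and Pescosolido [1, 2] showed that coupled integrators synchronize their derivatives under arbitrary bounded delays, and that a ratio of two runs removes the delays from the result. What remains is a weighted mean, whose weights form the left null vector $\gamma$ of the Laplacian. They are equal only if the digraph is balanced.

One can correct the weights by further runs that rebalance the Laplacian [2], or by ratio consensus if the nodes know their outgoing weights [3]. Without such corrections, protocols that add signals over the air also reach a weighted mean [4]. Yet a simulation in [1], with 40 nodes and independent Rayleigh gains, comes very close to the maximum likelihood (ML) estimate with no correction at all. This raises a basic question: *does independent fading average out in a large network?*

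The vector $\gamma$ is the stationary law of a nonreversible random walk in random environment. It is close to uniform on the complete graph [5], while in one dimension the walk is trapped in potential wells [6]. Two dimensions are critical, and renormalization predicts that weak disorder is only marginally felt [7, 8]. For Gamma gains, Sabot discovered an invariance under time reversal [9] and used it to bound stationary weights on tori of dimension at least three [10]; see also the survey [11]. In the plane that bound loses a power of $N$. Perrel and Sabot [12] showed that recurrence of the planar walk would rule out an absolutely continuous invariant density.

Our contributions are the following. i) We show that independent fading averages out on all low-resistance topologies exactly when the gains are Gamma distributed. Sufficiency follows from Sabot's method. The new point is that *every* other law, under mild moment conditions, can fail almost completely. ii) We show that vertex-transitivity prevents this failure for a class of laws that includes the Rayleigh amplitudes of [1]. iii) For Gamma gains of shape at least $1/2$ on a planar toroidal grid, we remove the power loss, with no assumption of weak disorder.

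## 2. Accuracy of the Consensus over Fading Channels

### 2.1 The Decision Reached by the Network

Let $\mathscr G$ be a connected undirected graph with $N$ nodes. Each link $\{i,j\}$ carries two positive gains $a_{ij}$ and $a_{ji}$. Node $i$ evolves as

$$\dot x_i(t)=g_i+\frac{K}{c_i}\sum_j a_{ij}\big(x_j(t-\tau_{ij})-x_i(t)\big).$$

Put $D_i=\sum_ja_{ij}$, and let $\gamma$ be the probability vector with $\sum_i\gamma_ia_{ij}=\gamma_jD_j$ for all $j$. Thus $\gamma$ is the stationary law of the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$.

By [2, Theorem 1], for any finite constant delays all the derivatives converge to a common value. Dividing this value by the one obtained with $g_i\equiv1$ gives

$$\hat\xi=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i}.$$

Everything below therefore holds for any such delays.

### 2.2 The Effective Number of Sensors

Take $c_i=1$, and let $g_i$ be the parameter $\xi$ plus independent Gaussian noise of unit variance. Given the channels, $\hat\xi$ has variance $\sum_i\gamma_i^2$, whereas the ML estimate has variance $1/N$.

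**Definition 1.** The *effective number of sensors* is $N_{\rm eff}=1/\sum_i\gamma_i^2\le N$. A sequence of networks is *efficient* if $N_{\rm eff}/N\to1$ in probability.

We also write

$$u_i=\log\gamma_i,\qquad \bar u=\frac1N\sum_iu_i,\qquad \rho_i=e^{u_i-\bar u}.$$

The arithmetic-geometric mean inequality gives $N\gamma_i\le\rho_i$.

## 3. Necessary and Sufficient Conditions for Efficiency

We measure connectivity by $R$, the largest effective resistance between two nodes when each link is a unit resistor. A small $R$ means that every two nodes are joined by many largely separate routes. A Gamma law of shape $\alpha$ has density proportional to $a^{\alpha-1}e^{-a/b}$. The scale $b$ does not affect $\gamma$. We write $\psi'=(\log\Gamma)''$.

**Theorem 1.** *Let the gains be i.i.d. and nonconstant, with $\mathbb Ee^{sa}+\mathbb Ea^{-s}<\infty$ for some $s>0$.*

*(a) If their law is Gamma of shape $\alpha$, then every network with $R\le\alpha/4$ satisfies*

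$$\mathbb E\,[N/N_{\rm eff}]\le\exp\big(4\psi'(\alpha/2)R\big).$$

*(b) Otherwise, for every $\varepsilon>0$ there are networks with $N\to\infty$ and $R\le\varepsilon$ for which $N_{\rm eff}/\log^2N$ is bounded in probability. Their nodes lie in the cells of a square grid, $O(\log N)$ per cell, and links join only equal or adjacent cells.*

**Corollary 1.** *Under the assumptions of Theorem 1, every sequence of networks with $R\to0$ is efficient if and only if the gains are Gamma distributed.*

The corollary follows from (a), and from (b) by a diagonal choice. For other laws, symmetry of the topology can restore efficiency, even with path loss.

**Theorem 2.** *Let $a_{ij}=m_{ij}\xi_{ij}$, where the weights $m_{ij}=m_{ji}\in(0,1]$ are invariant under a vertex-transitive group of automorphisms of $\mathscr G$. Let the $\xi_{ij}$ be i.i.d., positive and of mean one, each given by a fixed Lipschitz function of a standard Gaussian vector. Compute $R$ with conductances $m_{ij}$. There are $c,C>0$, depending only on that function, such that $R\log N\le c$ implies*

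$$\max_i|N\gamma_i-1|\le C\sqrt{R\log N}$$

*with probability at least $1-1/N$.*

In a planar grid of fixed range, $R$ grows like $\log N$, so neither result applies.

**Theorem 3.** *Place $N=L^2$ nodes on the torus $(\mathbb Z/L\mathbb Z)^2$, and link those within a fixed Euclidean distance $r\ge1$. Let the gains be i.i.d. Gamma of shape $\alpha>0$. Then*

$$\mathbb E\rho_i^{\,p}\le N^{o(1)}\qquad\text{for every }|p|<4\alpha.$$

*If $\alpha\ge1/2$, then $\mathbb E[1/N_{\rm eff}]\le N^{-1+o(1)}$, and hence $\log N_{\rm eff}/\log N\to1$ in probability.*

The proofs are in Appendices A, B and C.

**Remark 1: Effect of the receiver.** Under Nakagami fading of parameter $\alpha\ge1/2$, the power $|h_{ij}|^2$ is Gamma of shape $\alpha$. Rayleigh fading is the case $\alpha=1$. The amplitude $|h_{ij}|$ is not Gamma. So a receiver that couples through powers falls under Theorem 1(a), while one that couples through amplitudes falls under Theorem 1(b).

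**Remark 2: How fair links produce an unfair network.** Each link has the same law in both directions. Nevertheless, unless that law is Gamma, some pair of adjacent relays with unequal degrees passes influence more readily one way than the other. Repeating this pair across the network compounds the bias exponentially.

**Remark 3: Why the plane corrects itself.** The net drift of a square of side $n$ fluctuates on the scale $n$, and these fluctuations produce the power loss in the known bound. We prove that, up to $o(n)$, the net drift is a function of the row sums and of the products of gains around cycles. That function changes sign under time reversal, so it can be subtracted without affecting the identity that controls $\gamma$.

## 4. Examples and Conclusions

**Example 1: A growing radio range.** On the torus of Theorem 3, let $r\le L/4$ grow, so that each node has $k$ neighbors. The Laplacian eigenvalue at frequency $q$ is at least $ck\min(1,k|q|^2)$. Summing the reciprocals gives $R\le C(1/k+\log N/k^2)$. With Rayleigh powers, the network is therefore efficient when $k/\sqrt{\log N}\to\infty$. With Rayleigh amplitudes, it is efficient when $k/\log N\to\infty$.

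**Example 2: Two receivers on the same channels.** Apply Theorem 1(b) to Rayleigh amplitudes. On the resulting networks, coupling through $|h_{ij}|$ leaves $O(\log^2N)$ effective sensors. On the same networks and channels, coupling through $|h_{ij}|^2$ gives an average variance within a factor $1+O(\varepsilon)$ of the ML variance.

In conclusion, good connectivity and statistically reciprocal channels do not by themselves justify the uncorrected two-run estimator. Among the i.i.d. laws considered here, they do so for all low-resistance topologies only in the Gamma case. Theorems 1 and 3 assume equal mean gains, and the networks in Theorem 1(b) are specially constructed. Random deployments with path loss, and the size of the factor $N^{o(1)}$ in Theorem 3, are not settled here.

## Appendix A. Proof of Theorem 1

### A.1 Gamma gains

The *reversed gains* are $\check a_{ij}=\gamma_ja_{ji}/\gamma_i$. They have the same row sums $D_i$ as $a$.

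**Lemma 1** ([9, Lemma 1]). *On a finite connected graph with i.i.d. Gamma gains, $\check a$ has the law of $a$.*

The cited lemma states this for the normalized rows $a_{ij}/D_i$, which are independent Dirichlet vectors. Those rows are independent of the sums $D_i$, which gives the form above.

Let $\theta$ be an antisymmetric flow with $\sum_j\theta_{ij}=\mathbf 1_{i=x}-1/N$. Put $X(a)=\sum_{(i,j)}\theta_{ij}\log a_{ij}$, the sum running over ordered pairs. Then

$$X(a)+X(\check a)=-2\log\rho_x. \tag{1}$$

For any function $X$ satisfying (1), Lemma 1 and Cauchy–Schwarz give

$$\mathbb E\rho_x^{\,p}\le\mathbb Ee^{-pX}. \tag{2}$$

Take for $\theta$ the average over $y$ of the unit current flows from $x$ to $y$. Then $\sum_{\{i,j\}}\theta_{ij}^2\le R$ and $|\theta_{ij}|\le R\le\alpha/4$. Hence

$$\mathbb E\rho_x^2\le\prod_{\{i,j\}}\frac{\Gamma(\alpha+2\theta_{ij})\Gamma(\alpha-2\theta_{ij})}{\Gamma(\alpha)^2}\le e^{4\psi'(\alpha/2)R}.$$

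Since $N/N_{\rm eff}\le N^{-1}\sum_x\rho_x^2$, part (a) follows.

### A.2 Every other law has a biased relay pair

Normalize $\mathbb Ea=1$, and put $\phi(s)=\mathbb Ee^{-sa}$ and $m_2=\mathbb Ea^2>1$.

A *relay pair* consists of adjacent nodes $x,y$, where $x$ has $l$ further neighbors and $y$ has $k$. Let $B$ and $B'$ be the total rates from $x$ and from $y$ to these further neighbors. Put $\beta=B'/(B'+a_{yx})$.

Let $p_x$ be the probability that the chain started at $x$ leaves the pair on the side of $y$. Define $p_y$ symmetrically. One-step conditioning gives

$$p_x=\frac{a_{xy}\beta}{B+a_{xy}\beta},\qquad p_y=\frac{(1-\beta)B}{B+a_{xy}\beta}.$$

The mean rates of crossing the pair in the two directions are $l\,\mathbb Ep_x$ and $k\,\mathbb Ep_y$.

**Lemma 2.** *If $l\,\mathbb Ep_x=k\,\mathbb Ep_y$ for all $k,l\ge k_0$, then the gains are Gamma distributed.*

This is a characterization in the tradition of Lukacs [13].

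*Proof.* We use the following fact twice. If a continuous integrable function $f$ satisfies $\int_0^\infty\phi^lf\,ds=0$ for all large $l$, then $f=0$. Indeed, $\phi$ maps $[0,\infty)$ bijectively onto $(0,1]$, and finite signed measures there are determined by their moments.

Writing $1/z=\int_0^\infty e^{-sz}ds$, we find that $l\,\mathbb Ep_x-k\,\mathbb Ep_y$ equals

$$l\int_0^\infty\phi(s)^{l-1}\Big\{k\phi'(s)\,\mathbb E[(1-\beta)\phi(s\beta)]-\phi(s)\,\mathbb E[\beta\phi'(s\beta)]\Big\}ds.$$

So the expression in braces vanishes for every $k\ge k_0$. Differentiating it at $s=0$ gives

$$\mathbb E\beta+m_2\mathbb E\beta^2=km_2\mathbb E(1-\beta)+k\,\mathbb E[\beta(1-\beta)].$$

By exchangeability, $\mathbb E(1-\beta)=1/(k+1)$. With $\alpha=1/(m_2-1)$, it follows that

$$\mathbb E(1-\beta)^2=\frac{m_2}{(k+1)(k+m_2)}=(\alpha+1)\int_0^1t^k(1-t^{1/\alpha})\,dt.$$

The left side also equals $\int_0^\infty s\phi''\phi^k\,ds$. Substituting $t=\phi(s)$ and using the fact again, we get

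$$s\phi''=-(\alpha+1)(1-\phi^{1/\alpha})\phi'.$$

Integration from $0$ yields $s\phi'=-\alpha\phi(1-\phi^{1/\alpha})$. Thus $z=\phi^{-1/\alpha}$ satisfies $sz'=z-1$, so $z$ is affine. Therefore $\phi(s)=(1+s/\alpha)^{-\alpha}$. ∎

### A.3 The network

Suppose the law is not Gamma. Choose $k_0\ge16/\varepsilon$ so large that a sum of $k_0$ gains has an integrable reciprocal. This is possible by the negative moment and the arithmetic-geometric mean inequality. By Lemma 2, exchanging $k$ and $l$ if necessary, there are $k,l\ge k_0$ with $l\,\mathbb Ep_x<k\,\mathbb Ep_y$.

Place $h=\max(k,l)$ *hubs* at each site of $\{0,\dots,n-1\}^2$. Consider adjacent sites $v$ and $v'$, with $v'$ farther from the origin. For every $l$-subset of the hubs at $v$ and every $k$-subset of the hubs at $v'$, add $M=\lceil A\log n\rceil$ relay pairs. In each pair, join $x$ to the first subset and $y$ to the second. The constant $A$ will be large. Then $N$ is of order $n^2\log n$.

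*Resistance.* Any two hubs at adjacent sites are joined by $M$ disjoint paths of length three. The square grid has resistance $O(\log n)$, so any two hubs are within resistance $C/A$. A relay can split a unit current among at least $k_0$ hubs. Hence $\sqrt R\le2/\sqrt{k_0}+\sqrt{C/A}\le\sqrt\varepsilon$ for large $A$.

*Weights of the hubs.* Watch the chain only while it is on the hubs. The restriction of $\gamma$ is stationary for this chain.

The rate from a hub $i$ at $v$ to the site $v'$ is $\sum_xa_{ix}p_x$, a sum of at least $M$ i.i.d. terms with exponential tails. Its mean is $(M'/h)\,l\,\mathbb Ep_x$, where $M'$ is the number of pairs between the two sites. The mean rate from a hub at $v'$ to $v$ is $(M'/h)\,k\,\mathbb Ep_y$.

For large $A$, Bernstein's inequality and a union bound put all these rates within any fixed relative error of their means, with probability tending to one. On that event there is a constant $\lambda<1$ such that every outward rate is at most $\lambda$ times every inward rate.

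Let $G$ be the total weight of the hubs. Balancing the flux between consecutive columns shows that the hubs in column $j$ weigh at most $\lambda^jG$. The same holds for rows. Hence the hubs at $v$ weigh at most $\lambda^{\|v\|_\infty}G$. Also, half of $G$ lies on a bounded number of hubs, so some hub has weight at least $cG$.

*Weights of the relays.* Let $I$ be the sum of the $k+l$ rates entering a pair attached to $v$ and $v'$. Flux balance for the set $\{x,y\}$ gives

$$\gamma_x+\gamma_y\le\lambda^{\|v\|_\infty}G\cdot I\,(1/B+1/B').$$

The last factor has finite mean. Summing over all nodes gives $1\le GZ$, where $\mathbb EZ=O(M)$. Therefore $N_{\rm eff}\le(cG)^{-2}\le Z^2/c^2$, which proves (b). ∎

## Appendix B. Proof of Theorem 2

Replace $\xi_{ij}$ by $\xi^t_{ij}=1-t+t\xi_{ij}$, with $0\le t<1$. Define

$$\mathcal E(v)=\sum_{(i,j)}m_{ij}(v_j-v_i)^2,\qquad \Sigma=\sup_v\frac{\sum_{(i,j)}m_{ij}(1-\xi^t_{ij})(v_j-v_i)^2}{\mathcal E(v)}.$$

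Also put $U=\max_x|u_x-\bar u|$ and $\Psi=\max(U,\Sigma)$.

Since $(v_x-v_y)^2\le R\,\mathcal E(v)$, the function $\Sigma$ is $\sqrt R$-Lipschitz in $\xi$. Truncate the $\xi^t_{ij}$ at a large constant. The matrix Chernoff bound [14], applied to summands of norm $O(R)$, then gives $\mathbb P(\Sigma>1/8)\le Ne^{-c'/R}$.

*Gradient bound.* Let $Q$ be the generator of the chain, and solve $-Qv=\mathbf 1_x/\gamma_x-\mathbf 1_y/\gamma_y$. Differentiating $\gamma^TQ=0$, and using stationarity, gives

$$\frac{\partial(u_x-u_y)}{\partial a_{ij}}=\gamma_i(v_j-v_i),\qquad \frac12\sum_{(i,j)}\gamma_ia_{ij}(v_j-v_i)^2=v_x-v_y.$$

On $\{\Psi<1/2\}$ we have $e^{-1}\le N\gamma_i\le e$. The second identity then gives $\mathcal E(v)\le CN\sqrt{R\,\mathcal E(v)}$. By the first, the gradient of $u_x-u_y$ in $\xi$ has norm at most $C\sqrt R$ on this set.

Put $\kappa=(1/2-\Psi)_+$, and let $F_x$ be $u_x-\bar u$ clipped to $[-\kappa,\kappa]$. These continuous functions vanish outside $\{\Psi<1/2\}$. They are therefore globally $C\sqrt R$-Lipschitz in the underlying Gaussian variables.

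Let $\delta=C'\sqrt{R\log N}$, where $C'$ is large and $c$ is so small that $\delta\le1/32$. By Gaussian concentration there is an event $\mathcal A$, of probability at least $1-1/N$, on which $\Sigma\le1/8$ and on which $\kappa$ and all the $F_x$ are within $\delta$ of their means. By transitivity, the $F_x$ have a common mean.

*Continuation in $t$.* Suppose $\mathbb P(\Psi\le1/4)\ge1/2$. This event meets $\mathcal A$, and on it $\sum_xF_x=0$ and $\kappa\ge1/4$. Hence $|\mathbb EF_x|\le\delta$ and $\mathbb E\kappa\ge1/4-\delta$.

Throughout $\mathcal A$ we then have $|F_x|\le2\delta<\kappa$. No clipping occurs, so $U\le2\delta$ and $\Psi\le1/8$.

It follows that the set of $t$ with $\mathbb P(\Psi\le1/8)\ge1-1/N$ is open in $[0,1)$. It is also closed, by continuity of $\Psi$ in $t$, and it contains $0$. Thus $\mathbb P(U\le2\delta)\ge1-1/N$ for every $t<1$. Letting $t\to1$ proves the theorem. ∎

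## Appendix C. Proof of Theorem 3

We work first on $\mathbb Z^2$. Here $|\cdot|$ is the maximum norm on sites and $B(x,s)$ is its ball. Constants may depend on $\alpha$ and $r$.

An *edge* is a directed nearest-neighbor link. For weights $\theta$ on edges, write $\langle\theta,\nabla w\rangle=\sum\theta_{ij}(w_j-w_i)$. Put $\ell_{ij}=\log a_{ij}-\mathbb E\log a_{ij}$, so that $\mathbb Ee^{t\ell}\le e^{Ct^2}$ for $|t|\le\alpha/2$.

Let $P$ be the product law of the gains. If $a'$ has relative entropy at most $H$ with respect to $P$, then

$$\mathbb EF(a')\le H+\log\int e^FdP. \tag{3}$$

Let $\ell'_{ij}=\log a'_{ij}-\mathbb E_P\log a_{ij}$. Applying (3) to a suitable multiple of a deterministic $\theta$ gives

$$|\mathbb E\langle\theta,\ell'\rangle|\le C\big(\|\theta\|_2\sqrt H+\|\theta\|_\infty H\big). \tag{4}$$

Call a random triple $(a,a',w)$ *$H$-admissible* on a set $U$ if:

- the rows $(a_{ij})_j$, $i\in U$, have law $P$;
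- the corresponding rows of $a'$ have relative entropy at most $H$;
- $a'_{ij}=a_{ij}e^{w_j-w_i}$ and $D'_i=D_i$ for all $i\in U$.

Then $\nabla w=\ell'-\ell$ on edges leaving sites of $U$, and $e^w$ is harmonic in $U$ for the walk with steps $a_{ij}/D_i$.

Let $H(B)$ be the relative entropy of the rows of $a'$ in $B\subset U$. Since $P$ is a product law, $H(\cdot)$ is superadditive on disjoint sets.

### C.1 Comparing $w$ with its values along a walk

Run the walk of $a$, from a deterministic initial law, until it reaches a prescribed distance from a center. Assume that it stays in a box $B\subset U$. Write $\tau$ for this time, $\Gamma$ for the range, and $\Delta=\mathbb E[w(X_0)-w(X_\tau)]$.

Given the triple, $e^{w(X_k)}$ is a positive martingale. Hence $\Delta$ is nonnegative and increases if we stop later. The maximal inequality gives, for any stopping time $\sigma\le\tau$,

$$\mathbb E\Big[\max_{\sigma\le k\le\tau}w(X_k)-w(X_\sigma)\Big]\le1. \tag{5}$$

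**Lemma 3.** *(i) Let $\theta$ be a function of the path, supported on edges leaving sites of $B\setminus\Gamma$. If $\|\theta\|_\infty\le\alpha/2$ and $\|\theta\|_2^2\le v$, then*

$$|\mathbb E\langle\theta,\nabla w\rangle|\le H(B)+\Delta+Cv.$$

*(ii) Suppose $z\in\Gamma$ and $\Gamma\not\subset B(z,b)$, where $b\ge r$. Let $\mu$ be a probability on $B(z,3b)$ giving mass at most $1/b$ to each lattice line. There are weights $0\le\theta\le C/b$, on edges in $B(z,3b)$ leaving sites outside $\Gamma$, such that*

$$\langle\theta,\nabla w\rangle=\nu(w)-\mu(w)$$

*for a probability $\nu$ on $\Gamma\cap B(z,3b)$.*

*Proof.* (i) The probability of a path involves only the rows in $\Gamma$. Under $P$, the other rows therefore keep their law when we condition on the path. In particular $\mathbb E\langle\theta,\ell\rangle=0$.

The probability of a path under $a'$ is $e^{w(X_\tau)-w(X_0)}$ times its probability under $a$. For $F=\pm\langle\theta,\ell'\rangle$, Jensen's inequality gives

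$$\mathbb EF\le\Delta+\mathbb E\log E^{a'}e^F,$$

where $E^{a'}$ averages over the walk of $a'$. By (3) and the first observation, the last term is at most $H(B)+Cv$.

(ii) The set $\Gamma\cap B(z,b)$ meets at least $b/r$ parallel lattice lines, say columns. Fix one of its points in each. From a point of law $\mu$, move horizontally to a uniformly chosen one of these columns, then vertically toward the fixed point. Stop on first meeting $\Gamma$. Let $\theta$ be the probability of using each edge, and let $\nu$ be the law of the endpoint. ∎

Let $\Delta_x$ denote $\Delta$ for the walk started at $x$ and stopped at distance $s$ from $x$.

**Lemma 4.** *If $s\ge r$ and $B=B(c,5s)\subset U$, then*

$$\sum_{x\in B(c,s)}\Delta_x\le Cs^2(1+H(B)).$$

*Proof.* Start the walk from the uniform law $\mu_0$ on $B(c,s)$. Let $\Delta(t)$ correspond to stopping at the first time $\tau_t$ when $|X-c|\ge t$. It suffices to bound $\Delta(2s)$. Summing $|\nabla w|$ over the edges of $B$ and using (3) gives the crude bound $\Delta(4s)\le C(s^2+H(B))$.

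Let $b$ exceed a large constant $b_0$, with $2s\le t\le4s-8b$. Stop at $\tau_{t+8b}$, and put $z=X_{\tau_{t+4b}}$. Choose $y\in b\mathbb Z^2$ within distance $b$ of $z$, and let $\mu$ be uniform on $B(y,b)$.

For each of the $O(s^2/b^2)$ possible values of $y$, join independent points of laws $\mu_0$ and $\mu$ by a horizontal and then a vertical segment. The resulting deterministic flow has maximum at most $1/b$ and squared norm at most $Cs/b$. Applying (3) to the maximum over $y$, for both $a$ and $a'$, gives

$$\mathbb E[\mu_0(w)-\mu(w)]\le H(B)+Cs/b.$$

Next take $\theta$ and $\nu$ from Lemma 3(ii). Part (i), applied to $4\theta$, gives

$$\mathbb E[\mu(w)-\nu(w)]\le\tfrac14\big(H(B)+\Delta(t+8b)+C\big).$$

Points in the support of $\nu$ are not visited before $\tau_t$. So (5) gives $\mathbb E[\nu(w)-w(X_{\tau_t})]\le1$. Adding the three estimates,

$$\Delta(t)\le\tfrac14\Delta(t+8b)+C\big(H(B)+s/b\big).$$

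Iterate from $t=2s$ with $b_j=\lfloor2^{-j-2}s\rfloor$, $j\ge1$, as long as $b_j\ge b_0$. The errors sum to $C(1+H(B))$. The final term carries a factor $O(s^{-2})$, so the crude bound controls it. ∎

### C.2 A large slope costs more than quadratic entropy

For a vector field $f$, put

$$\Lambda_n(f)=\frac1n\sum_x\sum_{k=1}^2f_k(x/n)\,\mathbb E[w_{x+e_k}-w_x].$$

Below, $n$ tends to infinity through powers of two.

**Lemma 5.** *Let $f$ be smooth with compact support in an open set $O$, and let $\varepsilon>0$. There is $C'=C'(f,O,\varepsilon)$ such that, for every fixed $H$ and all $H$-admissible triples on $nO\cap\mathbb Z^2$,*

$$\limsup_n|\Lambda_n(f)|\le\varepsilon\sqrt H+C'.$$

*Proof.* By linearity, it suffices to bound $\Lambda_n(\zeta e)$ from above, where $\zeta\ge0$ and $e\in\{\pm e_1,\pm e_2\}$. Constants may now depend on $\zeta$.

Fix large integers $M$ and $J$. We use the scales $s=4^{-j}n$, $J<j\le2J$, and $\sigma=2^{-M}4^{-2J}n$. Let $q_b$ be uniform on $B(0,b)$, and put

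$$\bar w=q_\sigma*w,\qquad \kappa=\frac1M\sum_{m=1}^Mq_{2^{-m}s}*q_{2^{-m}s}.$$

*An inequality at each scale.* Run the walk from $x$ to distance $s$. Let $Z$ be its endpoint if $(X_\tau-x)\cdot e\ge s$, and let $Z=x$ otherwise. By lattice symmetry, $\mathbb E[Z-x]=\bar se$ with $s/4\le\bar s\le2s$.

Apply Lemma 3(ii) at $Z$ to each measure $q_b*q_b*q_\sigma$, $b=2^{-m}s$, and average the $M$ flows. The inner product of flows number $m$ and $m'$ is at most $C2^{-|m-m'|}$. Their average thus has squared norm at most $C/M$. For fixed $\lambda$ and large $n$, Lemma 3(i) and (5) give

$$\mathbb E[(\kappa*\bar w)(Z)-w_x]\le1+\frac{H(B(x,3s))+\Delta_x}{\lambda}+\frac{C\lambda}M.$$

Let $p_x(y)$ be the probability, given $a$, that $Z=x+y$. Define

$$\mathcal L_s=\frac1{\bar sn}\sum_x\zeta(x/n)\Big(\sum_yp_x(y)(\kappa*\bar w)(x+y)-w_x\Big).$$

By superadditivity and Lemma 4, the numerators $H(B(x,3s))+\Delta_x$ sum to at most $C(n^2+s^2H)$. Taking $\lambda=1+(s/n)\sqrt{MH}$, we obtain

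$$\mathbb E\mathcal L_s\le C\big(n/s+\sqrt{H/M}\big). \tag{6}$$

*The mean part.* Write $p_x=\bar p+(p_x-\bar p)$, where $\bar p=\mathbb Ep_x$. Let $\pi_y$ be the signed indicator, on positively oriented edges, of the horizontal-then-vertical path from $0$ to $y$. As a vector field it has total sum $y$.

The kernel $\bar p*\kappa*q_\sigma$ has mean $\bar se$ and radius $O(s)$. Expanding differences of $w$ along the paths $\pi_y$, the part of $\mathcal L_s$ involving $\bar p$ and $w_x$ becomes the pairing of $\nabla w$ with a deterministic field

$$n^{-1}\zeta(z/n)\,e+O(s/n^2).$$

By (4), its expectation is $\Lambda_n(\zeta e)+O(4^{-J}\sqrt H)+o(1)$.

*The fluctuating part.* The rest of $\mathcal L_s$ is $\langle\Xi_s,\nabla\bar w\rangle$, where

$$\Xi_s(z)=\frac1{\bar sn}\sum_x\zeta(x/n)\sum_y\big(p_x(y)-\bar p(y)\big)(\kappa*\pi_y)(z-x).$$

This field has mean zero and dependence range $O(s)$. It is bounded by $C_M/n$, and its differences across an edge are bounded by $C_M/(ns)$.

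For $s'\le s$, partition the plane into squares of side $t=\sqrt{ss'}$. On each square, $\Xi_s$ is constant up to $C_Mt/(ns)$. The average of $\Xi_{s'}$ over the square has root mean square at most $C_Ms'/(nt)$. Therefore

$$|\mathbb E\langle\Xi_s,\Xi_{s'}\rangle|\le C_M\sqrt{s'/s}.$$

The average $\bar\Xi$ over the $J$ scales consequently satisfies $\mathbb E\|\bar\Xi\|_2^2\le C_M/J$.

Put $\Phi(v)=\min(v^2,|v|)$. Bernstein's inequality gives $\mathbb E_P\exp(c\sigma^2\Phi(q_\sigma*\ell))\le2$ at each edge. By (3) and superadditivity, the sum of $\mathbb E\Phi(q_\sigma*\ell')$ over the support of $\bar\Xi$ is at most $C(H+n^2/\sigma^2)$. The same holds for $\ell$.

Use Cauchy–Schwarz where these averages have modulus at most one, and $\|\bar\Xi\|_\infty\le C_M/n$ elsewhere. This gives

$$|\mathbb E\langle\bar\Xi,\nabla\bar w\rangle|\le C_MJ^{-1/2}\big(\sqrt H+n/\sigma\big)+o(1).$$

Averaging (6) over the scales now yields

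$$\limsup_n\Lambda_n(\zeta e)\le\big(CM^{-1/2}+C4^{-J}+C_MJ^{-1/2}\big)\sqrt H+C_{M,J}.$$

Choose $M$ large, and then $J$. ∎

### C.3 Row sums and cycles determine the net drift

Let $V$ be a square of side $n$. Let $\iota_V$ list the sums $D_i$, $i\in V$, and the products of the gains along all directed cycles in $V$, including cycles of length two. Define $S_V,T_V\in\mathbb R^2$ by

$$S_V^k=\sum_{i\in V}\log\frac{a_{i,i+e_k}}{a_{i,i-e_k}},\qquad T_V=S_V-\mathbb E[S_V\mid\iota_V].$$

Put $v_n=n^{-2}\mathbb E(T_V^1)^2$. By symmetry, the second component gives the same value.

**Lemma 6.** *$v_n\to0$.*

The proof plays Gaussian fluctuations against an a priori bound, a strategy inspired by Aizenman and Wehr [15].

*Proof.* Divide $V$ into squares $Q$ of side $W$. Each $\iota_Q$ is a function of $\iota_V$, so $\sum_QT_Q-T_V$ is a function of $\iota_V$ and is orthogonal to $T_V$. The $T_Q$ are i.i.d. and centered. Hence

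$$\mathbb E\Big(\sum_QT_Q^1-T_V^1\Big)^2=n^2(v_W-v_n). \tag{7}$$

Thus $v_n$ decreases to a limit $v$. Suppose $v>0$. By (7) and the central limit theorem, $T_V^1/n$ converges in law to $\mathcal N(0,v)$.

Divide $V$ into 16 equal squares, and let $Q$ be a central one. For a large fixed $p$, let

$$\mathcal A=\{T_Q^1\ge p\sqrt v\,n/4\}.$$

Eventually $\mathbb P(\mathcal A)\ge e^{-p^2}$. By (7) and independence, $\mathbb E[T_V^1\mid\mathcal A]\ge p\sqrt v\,n/4-o(n)$.

Let $a'$ be a conditionally independent copy of $a$ given $\iota_V$. Their cycle products agree, so $a'_{ij}=a_{ij}e^{w_j-w_i}$ inside $V$ for some $w$. Their row sums also agree.

From now on, condition on $\mathcal A$. Both $a$ and $a'$ have density at most $e^{p^2}$ with respect to $P$, and the rows of $a$ outside $Q$ still have law $P$. The triple is therefore $p^2$-admissible on $V\setminus Q$, away from a boundary layer of width $r$.

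Rescale $V$ to the unit square, and restrict $\Lambda_n$ to edges inside $V$. By (4), every continuous field $f$ satisfies

$$\limsup_n|\Lambda_n(f)|\le Cp\|f\|_{L^2}. \tag{8}$$

Also by (4), the boundary terms in $S_V^1$ are negligible. Hence

$$-2\Lambda_n(e_1)+o(1)=\frac1n\mathbb E[S_V^1(a)-S_V^1(a')\mid\mathcal A]=\frac1n\mathbb E[T_V^1\mid\mathcal A]\ge\frac{p\sqrt v}4-o(1). \tag{9}$$

We now reroute the field $e_1$ around $Q$. Choose a smooth function $\chi$, compactly supported in the open unit square and equal to $x_2$ near $Q$. Put $f_0=(\partial_2\chi,-\partial_1\chi)$. The version of $f_0$ formed with backward differences is exactly orthogonal to discrete gradients. So (4) gives $\Lambda_n(f_0)\to0$.

The field $e_1-f_0$ vanishes near $Q$. Approximate it in $L^2$, within $\varepsilon$, by a smooth field supported away from $Q$ and from the boundary. Lemma 5 and (8) give

$$\limsup_n|\Lambda_n(e_1)|\le C\varepsilon p+C'_\varepsilon,$$

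where $C'_\varepsilon$ does not depend on $p$. This contradicts (9) if $\varepsilon$ is small and $p$ is then large. ∎

### C.4 Completion of the proof

Let $\iota^*$ be obtained from $\iota$ by reversing every cycle. For a square $Q$ of side $W>2r$, regard its rows as gains on the torus of side $W$. Time reversal on that torus maps $(\iota_Q,S_Q)$ to $(\iota_Q^*,-S_Q)$. By Lemma 1, $\mathbb E[S_Q\mid\iota_Q]$ therefore has a version that is odd under $\iota\mapsto\iota^*$.

Fix $\varepsilon>0$. By Lemma 6 and truncation, there are $W$ and a bounded odd function $Y$ such that $\tilde T_Q=S_Q-Y(\iota_Q)$ satisfies $\mathbb E|\tilde T_Q|^2\le\varepsilon W^2$, in the Euclidean norm. This vector is centered and has exponential moments. Hence, for some $t_0>0$,

$$\mathbb Ee^{t\cdot\tilde T_Q}\le e^{\varepsilon W^2|t|^2}\qquad(|t|\le t_0). \tag{10}$$

Return to the torus of side $L$. Let $\theta$ be the unit current flow from $0$ to the uniform measure, using nearest-neighbor links only. It has three properties:

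- $|\theta_{ij}|\le1/4$;
- $|\theta_{ij}|\le C/(1+|i|)$;
- its values on adjacent parallel edges differ by at most $C/(1+|i|)^2$.

The first follows from the maximum principle, because each component of $\theta$ is the potential of a dipole at the origin. The other two are the standard Green function estimates. They follow by integrating in time the torus heat kernel bounds $|\nabla^kp_t(i)|\le C(1+|i|+\sqrt t)^{-2-k}$, $k=1,2$.

Tile the torus by squares of side $W$, leaving at most two strips of width less than $W$. Keep the tiles at distance at least $r_0$ from the origin, where $r_0\ge2W$ is a large constant. Let $\theta_Q\in\mathbb R^2$ be the value of the flow at a corner of $Q$, and set

$$X=\sum_{(i,j)}\theta_{ij}\log a_{ij}-\sum_Q\theta_Q\cdot Y(\iota_Q).$$

Time reversal on the large torus also maps each $\iota_Q$ to $\iota_Q^*$. The second sum thus changes sign, and $X$ satisfies (1) with $x=0$. Moreover,

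$$X=\sum_Q\theta_Q\cdot\tilde T_Q+\langle\eta,\ell\rangle,$$

where $|\eta_{ij}|\le CW/|i|^2$ in the retained tiles and $\eta=\theta$ elsewhere. For large $r_0$ we have $\|\eta\|_\infty\le1/4$, and $\|\eta\|_2$ is bounded independently of $L$. Also $W^2\sum_Q|\theta_Q|^2\le C\log N$, with an absolute constant $C$.

Given $|p|<4\alpha$, choose conjugate exponents $q,q'$ with $q|p|<4\alpha$. Then $\mathbb Ee^{-qp\langle\eta,\ell\rangle}$ is bounded independently of $L$. Enlarge $r_0$ so that $q'|p||\theta_Q|\le t_0$ for every retained tile. By (2), Hölder's inequality, independence of the tiles and (10),

$$\mathbb E\rho_0^{\,p}\le C_{\varepsilon,p}\,N^{Cq'p^2\varepsilon}.$$

Since $\varepsilon$ is arbitrary, the moment bound follows.

Finally, if $\alpha\ge1/2$ and $0<p<2$, then

$$\mathbb E\sum_i\gamma_i^2\le\mathbb E\sum_i\gamma_i^p\le N^{1-p}\,\mathbb E\rho_0^{\,p}\le N^{1-p+o(1)}.$$

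Letting $p\uparrow2$ gives the bound on $\mathbb E[1/N_{\rm eff}]$. Markov's inequality and $N_{\rm eff}\le N$ give the convergence in probability. ∎
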